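\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\sT{{\sf T}}
\def\cuD{\mathscr{D}}
\def\cuL{\mathscr{L}}
\def\cuR{\mathscr{R}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Computational Threshold for Archetypal Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
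\maketitle

\begin{abstract}
Javadi and Montanari showed that the $r$ archetypes behind a set of convex mixtures can be estimated robustly if
the data satisfy a `uniqueness condition' with parameter $\alpha>0$. Separable data have $\alpha=1$. Their
estimator solves a non-convex problem, and they asked under which conditions this can be done in polynomial time.

We determine how far $\alpha$ can be lowered before efficient recovery becomes impossible. The threshold is
$\alpha_r=1/\sqrt{2(r-1)}$, and the transition is all-or-nothing. For affinely independent archetypes,
$\alpha>\alpha_r$ forces the data to be separable, so that exact recovery is easy. The value $\alpha_r$ is
optimal for each $r\ge3$. At $\alpha=(1-\eps)\alpha_r$, for any fixed $\eps>0$, no polynomial-time algorithm finds even
one vector having correlation $\eps$ with one archetype, unless ${\sf NP}={\sf RP}$. Nor can it minimize the regularized risk
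within a constant factor. This holds for noiseless data, orthonormal archetypes, and the largest possible internal radius.
\end{abstract}

\section{Introduction}

Suppose that the data points $x_1,\dots,x_n\in\reals^d$ are mixtures of $r$ unknown vectors, the archetypes
$h_{0,1},\dots,h_{0,r}$:
\begin{align}
x_i=\sum_{j=1}^r w_{ij}\,h_{0,j}\,,\qquad w_{ij}\ge0\,,\quad \sum_{j=1}^r w_{ij}=1\,. \label{eq:model}
\end{align}
Recovering the archetypes is the geometric form of non-negative matrix factorization (NMF). Many simplices
contain the data, so a further assumption is needed. The classical one is separability \cite{DS03}: each
archetype is itself a data point. It makes the problem tractable, also in the presence of noise \cite{AGKM12,GV14},
whereas NMF is NP-hard in general \cite{Vav09}.

Building on the archetypal analysis of Cutler and Breiman \cite{CB94}, Javadi and Montanari \cite{JM17} proposed to select,
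among the simplices that contain the data, the one whose vertices are closest to the convex hull of the data.
They call a factorization $\alpha$-unique if this objective grows at rate at least $\alpha$ as the simplex moves away
from the true one, and they prove that the estimator is then robust to noise. Separable data are $1$-unique, and
\cite{JM17} expects $\alpha$ to be typically of order one for non-separable data as well. The condition has since been
used in place of separability in topic modeling \cite{TLD23}.

The guarantee of \cite{JM17} concerns the global minimizer of a non-convex function, and the first open problem
of that paper asks for natural conditions under which it can be found in polynomial time. The obvious
candidate is uniqueness itself, with $\alpha$ not too small and well-conditioned archetypes. We find how large
$\alpha$ has to be, including the constant. Let
\begin{align}
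\alpha_r\equiv\frac1{\sqrt{2(r-1)}}\,.
\end{align}
Our results are as follows.

\vspace{0.1cm}

\noindent{\bf A gap for the uniqueness parameter.} Non-separable data always have $\alpha\le\alpha_r$,
whatever the shape of the simplex. For every $r\ge3$ this bound cannot be lowered. Above $\alpha_r$, therefore, the
archetypes are the extreme data points.

\vspace{0.1cm}

\noindent{\bf Hardness just below the gap.} For every fixed $\eps>0$, recovery from $(1-\eps)\alpha_r$-unique data is
NP-hard under randomized reductions. It is hard even to improve by a factor $1-\eps$ on the estimator $\widehat H=0$.
The other quantities in the robustness theorem of \cite{JM17} (noise, condition number and internal radius) all take
their best possible values on the hard instances.

\vspace{0.1cm}

\noindent{\bf Hardness of the optimization problem.} On the same instances, the regularized risk of \cite{JM17}, with
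a small regularization parameter, cannot be minimized within any constant factor.

\section{Archetypal reconstruction and uniqueness}

We write Eq.~\eqref{eq:model} as $X_0=W_0H_0$, where $H_0\in\reals^{r\times d}$ has rows $h_{0,j}$ and the rows of $W_0$ lie in
$\Delta^r=\{w\in\reals_{\ge0}^r:\<w,\one\>=1\}$. Throughout, $r\ge2$ and the archetypes are affinely independent. (This is implied by the
hypotheses of the robustness theorem of \cite{JM17}.) We denote by $\conv(V)$ the convex hull of the rows of $V$, and
use the square loss. For a matrix $U$ with rows $u_j$, set
\begin{align}
\cuD(U;V)\equiv\sum_j\dist\big(u_j,\conv(V)\big)^2\,.
\end{align}
The regularized risk and the estimation error of \cite{JM17} are
\begin{align}
\cuR_\lambda(H)\equiv\cuD(X_0;H)+\lambda\,\cuD(H;X_0)\,,\qquad
\cuL(H_0,\widehat H)\equiv\sum_{j=1}^r\min_{j'\le r}\|h_{0,j}-\hat h_{j'}\|_2^2\,.
\end{align}
We say that $H\in\reals^{r\times d}$ \emph{encloses} the data if $\conv(X_0)\subseteq\conv(H)$, and abbreviate
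\begin{align}
F(H)\equiv\cuD(H;X_0)^{1/2}\,,\qquad \rho(H)\equiv\cuD(H;H_0)^{1/2}+\cuD(H_0;H)^{1/2}\,.
\end{align}

\begin{assumption}[Uniqueness \cite{JM17}]
The factorization $X_0=W_0H_0$ is \emph{$\alpha$-unique} if every enclosing $H$ satisfies
\begin{align}
F(H)\ge F(H_0)+\alpha\,\rho(H)\,. \label{eq:unique}
\end{align}
\end{assumption}

The \emph{internal radius} $\mu$ is the radius of the largest $(r-1)$-dimensional ball in $\conv(X_0)$. Theorem~1 of
\cite{JM17} considers $\alpha$-unique data in which each point is perturbed by at most $\delta\le\alpha\mu/(30r^{3/2})$.
It shows that a constrained form of the estimator has $\cuL\le C_*^2r^5\delta^2/\alpha^2$, where $C_*$ is explicit and
increases with $\sigma_{\max}(H_0)/\mu$ and with the condition number of $H_0$.

\section{The threshold}

\begin{theorem}\label{thm:gap}
If $X_0=W_0H_0$ is $\alpha$-unique with $\alpha>\alpha_r$, then it is separable. Conversely, for each $r\ge3$ and
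$0<\alpha<\alpha_r$, there is an $\alpha$-unique factorization with $H_0=I_r$ that is not separable.
\end{theorem}

For $\alpha>\alpha_r$ the archetypes are thus the vertices of $\conv(X_0)$, and linear programming finds them exactly.
To describe the other side of the threshold, let $\cI_\eps$ be the class of rational matrices $X_0=W_0H_0\in\reals^{n\times r}$,
with $n,r$ arbitrary, such that:
\begin{itemize}
\item the archetypes are orthonormal, $H_0H_0^\sT=I_r$;
\item $\conv(X_0)$ contains the inscribed ball of $\conv(H_0)$, that is, $\mu=1/\sqrt{r(r-1)}$;
\item the factorization is $(1-\eps)\alpha_r$-unique.
\end{itemize}
On this class $X_0$ determines the archetypes up to order, and the estimator $\widehat H=0$ has error $\cuL=r$.

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1)$ and one of the following tasks.
\begin{enumerate}[(a)]
\item Find $v\neq0$ such that $\<v,h_{0,j}\>\ge\eps\|v\|_2$ for at least one $j\le r$.
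\item Find $\widehat H$ such that $\cuL(H_0,\widehat H)\le(1-\eps)\,r$.
\item Find $\widehat H$ such that $\cuR_\lambda(\widehat H)\le\eps^{-1}\inf_H\cuR_\lambda(H)$, where $\lambda=r^{-4}$.
\end{enumerate}
If a randomized polynomial-time algorithm performs this task with probability at least $1/2$ on every $X_0\in\cI_\eps$,
then ${\sf NP}={\sf RP}$.
\end{theorem}

The proofs are given in Appendices \ref{app:gap} and \ref{app:hard}.

\begin{remark}
In the hard instances $H_0$ has entries $\pm r^{-1/2}$. Adding $r^{-1/2}$ to all entries of $H_0$ and $X_0$ makes
them non-negative and changes no distances. Hence tasks $(b)$ and $(c)$ are also hard for non-negative
$(1-\eps)\alpha_r$-unique factorizations whose archetypes form a regular simplex.
\end{remark}

\section{Outline of the reduction}

It is convenient to work in the dual. The half-spaces containing the data, suitably normalized and written in the basis
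of the archetypes, form the set
\begin{align}
\cB(W_0)\equiv\big\{b\in\reals^r:\ \<b,\one\>=1,\ W_0b\ge0\big\}\supseteq\Delta^r\,.
\end{align}
Each data point contributes one inequality, and separability means $\cB(W_0)=\Delta^r$. Our instances satisfy, for a
small constant $\gamma$,
\begin{align}
\dist(b,\Delta^r)\le\gamma\,\big(1-\max_{u\le r}b(u)\big)\qquad\mbox{for all }b\in\cB(W_0)\,. \label{eq:dual}
\end{align}
We show that this condition, together with small weights $w_{ij}$, implies $(1-O(\gamma))\alpha_r$-uniqueness.

The difficulty is to list polynomially many inequalities that fit a simplex this closely, without knowing the simplex.
We start from a formula with exactly one satisfying assignment, and encode the assignment as a sign vector $c$. We build a linear
relaxation whose points are all convex combinations of $c$ and a very short vector. The archetypes are the rows of a
Hadamard matrix whose columns are multiplied, block by block, by the entries of $c$. One block has a known sign.
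It tells us approximately how much weight a dual point puts on each archetype, and this allows us to impose the relaxation on each
archetype separately. The result is Eq.~\eqref{eq:dual} with right-hand side $\gamma$. Imposing the same constraints on the
residual left by each archetype makes the error vanish linearly at the vertices.

\section{Discussion}

Up to a factor $1-\eps$, the values of $\alpha$ that guarantee efficient recovery are those that force separability.
In particular, unless ${\sf NP}={\sf RP}$, the two-stage methods of \cite{JM17} (initialization followed by descent) cannot have a
polynomial-time recovery guarantee that depends only on uniqueness, conditioning and internal radius and covers
$\alpha=(1-\eps)\alpha_r$. Theorem~\ref{thm:gap} also shows that the factor $\alpha^{-2}$ in the robustness bound
is at least $2(r-1)$ for all non-separable data.

We know of no earlier hardness result under the uniqueness condition. Behdin and Mazumder \cite{BM24} note that the condition is difficult to
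verify, and prove robustness bounds without it. The closest lower bounds are those of Vavasis \cite{Vav09} for
exact NMF and of Packer \cite{Pac02} for smallest enclosing simplices. They concern optimization on arbitrary inputs, with no promise of a
stable solution. Our instances also satisfy the sufficiently scattered condition, which is known to be
hard to \emph{check} \cite{HSS14,GL24}. That condition alone gives no lower bound on $\alpha$: by Eq.~\eqref{eq:first} below,
uniqueness fails whenever some archetypes, but not all, are data points. On the positive side, Ge and Zou \cite{GZ15}
handle non-separable data efficiently under combinatorial and genericity assumptions. A threshold of the same type as ours
is known for $k$-center clustering under perturbation resilience \cite{BHW16}.

Several ingredients are borrowed. Unique solutions come from Valiant and Vazirani \cite{VV86}. Lemma~\ref{lem:cone} uses
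low-degree extensions and axis-parallel lines as in \cite{BFLS91}, and one round of conditioning as in \cite{SA90}.
Locally consistent distributions on such extensions also appear in no-signaling proofs \cite{KRR14}.
Maximizing a quadratic function or a norm over a polytope is known to be hard to approximate \cite{BR95,Bri02}. We need to
control the polytope at all scales near its optimal vertex, and so give a direct proof, which does not use the PCP theorem.

Three questions remain open. $(1)$ We do not decide the complexity at $\alpha=\alpha_r$ exactly. $(2)$ Our sample size is
polynomial in $r$, with a degree that depends on $\eps$. The threshold could be different for, say, $n=O(r^2)$.
$(3)$ Our lower bound is a worst-case one, and says nothing about random weights.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\subsection{Non-separable data have $\alpha\le\alpha_r$}

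Assume that the factorization is $\alpha$-unique, with $\alpha>0$, and not separable. An archetype that lies in $\conv(X_0)$ is an extreme
point of it, hence a data point. Therefore $F_0\equiv F(H_0)>0$. Let $\Pi$ be the projection onto $\conv(X_0)$ and put
\begin{align}
g_j=\frac{h_{0,j}-\Pi(h_{0,j})}{\alpha F_0}\,,\qquad\mbox{so that}\qquad\sum_{j=1}^r\|g_j\|_2^2=\frac1{\alpha^2}\,.
\end{align}
Let $C_j$ be the pointed cone generated by the vectors $h_{0,j}-h_{0,i}$, $i\neq j$. For $v\in C_j$ and $s>0$, obtain $H_s$ from
$H_0$ by adding $sv$ to row $j$. Then $\conv(H_0)\subseteq\conv(H_s)$, so $H_s$ encloses the data. We have
$F(H_s)\le F_0+s\alpha\<g_j,v\>+O(s^2)$. Since $\conv(H_0)\subseteq h_{0,j}-C_j$, we also have
$\rho(H_s)\ge s\dist(v,-C_j)$. Letting $s\to0$ in Eq.~\eqref{eq:unique} gives
\begin{align}
\<g_j,v\>\ge\min_{w\in C_j}\|v+w\|_2\qquad\mbox{for all }v\in C_j\,. \label{eq:first}
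\end{align}
Let $J$ be the set of indices $j$ for which any two vectors of $C_j$ have non-negative inner product.

If $j\notin J$, choose unit vectors $v,v'\in C_j$ with the smallest inner product, $\<v,v'\>=-a$, where $0<a<1$. For
$w\in C_j$ we have $\|v+w\|_2^2\ge1-2a\|w\|_2+\|w\|_2^2\ge1-a^2$, and likewise for $v'$. Thus
$\<g_j,v+v'\>\ge2\sqrt{1-a^2}$, while $\|v+v'\|_2^2=2-2a$. It follows that $\|g_j\|_2^2\ge2(1+a)>2$.

If $j\in J$, the right-hand side of Eq.~\eqref{eq:first} equals $\|v\|_2$. For distinct $i,j\in J$, we apply it at $j$ to $v=h_{0,j}-h_{0,i}$, and at $i$
to $-v$. Adding gives $\<g_j-g_i,v\>\ge2\|v\|_2$, so $\|g_j-g_i\|_2\ge2$. Hence, if $J\ne\emptyset$,
\begin{align}
\sum_{j\in J}\|g_j\|_2^2\ge\frac1{|J|}\sum_{i,j\in J,\;i<j}\|g_i-g_j\|_2^2\ge2(|J|-1)\,.
\end{align}
Summing over all $j$ yields $\alpha^{-2}\ge2(r-1)$. \qed

\subsection{The bound is optimal}

Fix $r\ge3$ and $\alpha<\alpha_r$. In this subsection $O(\cdot)$ may depend on both. Take $H_0=I$ and the data points
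$(1-t)e_j+te_k$, $j\neq k$, with $t>0$ small. They are not separable, and they span the hyperplane $\<x,\one\>=1$. One has
$e_j-\Pi(e_j)=\frac{tr}{r-1}(e_j-\one/r)$. Hence $F(I)=O(t)$ and $\nabla F(I)=(I-\one\one^\sT/r)/\sqrt{r-1}$. As $F$ is convex,
\begin{align}
F(I+E)-F(I)\ge\frac{\tr E}{\sqrt{r-1}}\qquad\mbox{whenever }E\one=0\,. \label{eq:convex}
\end{align}

Suppose that an enclosing $H$ violates Eq.~\eqref{eq:unique}. We have $\cuD(I;H)^{1/2}\le F(I)$ and
$\cuD(H;I)^{1/2}\le F(H)<F(I)+\alpha\rho(H)$. Since $\alpha<1/2$, this gives $\rho(H)=O(t)$. The row of $H$ with the largest $j$-th
coordinate is therefore within $O(t)$ of $e_j$. After reordering the rows, $H=I+E$ with $E\one=0$ and $\sigma\equiv\|E\|_F=O(t)$.

Let $A=H^{-1}=I-E+O(t\sigma)$. The barycentric coordinates of $x$ with respect to $H$ are $A^\sT x$. Hence
$(1-t)A_{ji}+tA_{ki}\ge0$ for distinct $i,j,k$, and so $A_{ji}\ge-O(t\sigma)$ for all $j\ne i$. This has two consequences. First,
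$\cuD(I;H)^{1/2}=O(t\sigma)$, so $\rho(H)\le(1+O(t))\sigma$. Second, $E$ is within $O(t\sigma)$ of a matrix $L$ with zero row sums and
non-positive off-diagonal entries. Any such matrix satisfies $\|L\|_F\le\sqrt2\tr L$. Eq.~\eqref{eq:convex} now gives
$F(H)-F(I)\ge(\alpha_r-O(t))\sigma\ge\alpha\rho(H)$ for small $t$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We first state the reduction in a more detailed form. We then prove five lemmas, and derive the theorems from them.

\subsection{Notations and definitions}

In this appendix $O(\cdot)$ hides absolute constants only. The parameter $\tau$ is the reciprocal of a large fixed integer.
`Polynomial' means bounded by a polynomial in the length of the input formula, which may depend on $\tau$. We write $\E_x$
for a uniform average over $x$, and $b(u)$ for a coordinate of $b$ when subscripts are in use.

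We use two published results.
\begin{itemize}
\item \cite{VV86}: if a randomized polynomial-time algorithm finds, with probability bounded away from zero, the
satisfying assignment of every 3-CNF formula that has exactly one, then ${\sf NP}={\sf RP}$.
\item \cite{Hoe63}: the mean of $s$ samples drawn without replacement from a population of signs differs from the
population mean by $t$ or more with probability at most $2e^{-st^2/2}$.
\end{itemize}

\subsection{Theorem statement}

\begin{theorem}\label{thm:reduction}
Fix $\tau$ small enough, and any constant $r_0$. There is a randomized polynomial-time map from 3-CNF formulas $\Phi$ to rational matrices
$X_0\in\reals^{n\times r}$, $r\ge r_0$, with the following property. If $\Phi$ has exactly one satisfying assignment then, with
probability at least $1/2$:
\begin{enumerate}[(i)]
\item $X_0=W_0H_0$, where $H_0$ is orthogonal, $W_0$ is row-stochastic with entries at most $r^{-7/8}$, and
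Eq.~\eqref{eq:dual} holds with $\gamma=O(\sqrt\tau)$.
\item The factorization is $(1-O(\sqrt\tau))\alpha_r$-unique, and $\conv(X_0)$ contains the inscribed ball of $\conv(H_0)$.
\item Given any rational $v\ne0$ with $\max_u\<v,h_{0,u}\>\ge3\tau\|v\|_2$, the reduction can compute the satisfying assignment in polynomial time.
\end{enumerate}
\end{theorem}

\subsection{Proof}

\subsubsection{Lemmas: a relaxation with only one long direction}

\begin{lemma}\label{lem:cone}
From $\Phi$ one can compute in polynomial time a finite set $\Lambda$ with a distinguished element $0$, a probability vector $\omega$ on
$\Lambda$, a number $\beta\in(0,1/2]$, and a list of linear inequalities defining a cone $\cQ\subseteq\reals^\Lambda$. All these data are
rational, $1/\beta$ and $1/\min_i\omega_i$ are polynomial, and
\begin{align}
e_0+[-\beta,\beta]^\Lambda\subseteq\cQ\subseteq\{m:\ \|m\|_\infty\le m_0\}\,. \label{eq:Q1}
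\end{align}
If $\Phi$ has exactly one satisfying assignment, it can be read off from a vector $c\in\cQ\cap\{\pm1\}^\Lambda$ with the following property.
For each $m\in\cQ$ there is $s\in[0,m_0]$ such that
\begin{align}
\|m-sc\|_\omega\le\tau\,(m_0-s)\,,\qquad\mbox{where }\ \|m\|_\omega^2\equiv\sum_{i\in\Lambda}\omega_im_i^2\,. \label{eq:Q2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Encoding.} Add variables $z_1,z_2,z_3$ and the seven clauses that force them to be false. Use them to pad short clauses,
so that each clause has three distinct variables. Let $N$ be the resulting number of variables. Put
\[
\eta=\tau^2/755\,,\qquad h=\big\lceil\sqrt{\log_2N}\,\big\rceil\,,\qquad k=\lceil\log N/\log h\rceil\le h^2\,.
\]
Let $\FF$ be the field whose size $q$ is the least power of two above $h^3/\eta$. Then $kh/q\le\eta$, and both $q^k$ and $q^{h+1}$
are polynomial. Let $V$ be the space of polynomials on $\FF^k$ of degree less than $h$ in each variable. Fix $U\subseteq\FF$ with $|U|=h$.
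An element $f\in V$ is determined by its values on the grid $U^k$, and these values are arbitrary.

Identify $\FF$ additively with a space of bit strings. Place the $N$ variables at distinct grid points $x$, each being the first bit of $f(x)$.
Force every other bit $y$ of $f|_{U^k}$ to vanish by a clause $\neg y\vee z_i\vee z_j$, where $z_i,z_j$ are not placed at the same point as $y$.
Assignments are now elements of $V$, and every clause reads three distinct grid points. The number of satisfying assignments is
unchanged. When there is only one we call it $f^*$.

\vspace{0.1cm}
\noindent\emph{The cone.} A \emph{line} $\ell$ will always be an axis-parallel line in $\FF^k$. Let $\Lambda$ be the set of additive characters
$\chi:V\to\{\pm1\}$ that depend only on $(f(x),f|_\ell)$, for some point $x$ and line $\ell$. The index $0$ is the trivial character.
Every function of $(f(x),f|_\ell)$ lies in the span of $\Lambda$. Characters are linearly independent, so each $m\in\reals^\Lambda$ defines a linear
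functional $m[\,\cdot\,]$ on this span. For a clause $C$, let $n_C(f)$ be its number of true literals. Define $\cQ$ by
\begin{align}
m\big[\one\{f(x)=y,\ f|_\ell=g\}\big]\ge0\,,\qquad m\big[\one\{f(x)=y\}\,(n_C(f)-\tfrac12)\big]\ge0\,, \label{eq:defQ}
\end{align}
for all $x,y,\ell,C$ and all polynomials $g$ on $\ell$ of degree less than $h$. Empty events are omitted.

The first family says that $m$ is a non-negative measure of mass $m_0$ on the values of $(f(x),f|_\ell)$. This gives $\|m\|_\infty\le m_0$.
The vector $e_0$ represents the expectation over a uniform $f\in V$. At $e_0$, the first expression in \eqref{eq:defQ} is at least $q^{-h-1}$.
The second is at least $1/(2q)$. Indeed, evaluation at $x$ is proportional to at most one of the three evaluations read by $C$, so
two of the literals remain unbiased given $f(x)=y$. The character coefficients of the indicator of a coset have $\ell_1$ norm one. So the
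two families have coefficient vectors of $\ell_1$ norm at most $1$ and $7/2$, and Eq.~\eqref{eq:Q1} holds with $\beta=q^{-h-1}/8$.
Set $c_\chi=\chi(f^*)$. Then $c\in\cQ$, and each variable of $\Phi$ is one of its coordinates.

\vspace{0.1cm}
\noindent\emph{Local systems.} A \emph{local system} $\nu$ consists of a distribution $\nu_x$ on $\FF$ for each point, and a distribution $\nu_\ell$
on polynomials of degree less than $h$ for each line, such that $\nu_x$ is the marginal of $\nu_\ell$ whenever $x\in\ell$. It is \emph{admissible} if, in every
clause, the probabilities of the three literals sum to at least $1/2$. Let $\nu^*$ be the deterministic system given by $f^*$.
Write $\<\nu,\nu'\>=\E_x\<\nu_x,\nu'_x\>$, and $\|\cdot\|$ for the associated norm.

For two systems, let $d(x)=1-\<\nu_x,\nu_x'\>$ and $d(\ell)=1-\<\nu_\ell,\nu'_\ell\>$ be the probabilities that independent samples differ.
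Distinct polynomials on $\ell$ agree at fewer than $h$ points. So, for $x\in\ell$, we have $d(x)\le d(\ell)\le(1-h/q)^{-1}\E_{x'\in\ell}d(x')$.
Applying this in each of the $k$ directions in turn, we get for all points and lines
\begin{align}
(1-\eta)\max\{d(x),d(\ell)\}\le1-\<\nu,\nu'\>\,. \label{eq:flat}
\end{align}
We need two consequences.
\begin{enumerate}[(A)]
\item If $\nu_x$ and $\nu'_x$ are distinct point masses for some $x$, then $\<\nu,\nu'\>\le\eta$.
\item If $\nu$ is admissible and $\nu_x(f^*(x))=0$ for some $x$, then $\|\nu\|^2\le6/7$.
\end{enumerate}
The first is immediate. For the second, suppose $\|\nu\|^2>6/7$. By Eq.~\eqref{eq:flat} with $\nu'=\nu$, each point distribution and each line distribution
has an atom of mass greater than $5/6$. These atoms are mutually consistent. They define a function of degree less than $h$ on every line, hence an element of $V$.
It satisfies every clause, since otherwise the three literal probabilities would sum to less than $1/2$. So it equals $f^*$, which contradicts $\nu_x(f^*(x))=0$.

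\vspace{0.1cm}
\noindent\emph{Proof of Eq.~\eqref{eq:Q2}.} We may assume $m_0=1$. Then $m$ defines a local system $\pi$. Whenever $\pi_x(y)>0$,
conditioning on $f(x)=y$ defines a local system $\nu^{x,y}$, which is admissible by \eqref{eq:defQ}. Let $p(x)=1-\pi_x(f^*(x))$ and
$p(\ell)=1-\pi_\ell(f^*|_\ell)$, and let $p_*$ be the largest of all these numbers. By Eq.~\eqref{eq:flat}, $\E_xp(x)\ge(1-\eta)p_*$.

Let a tilde denote the operation of setting to zero, at every point $x'$, the entry indexed by $f^*(x')$. For every $x$, as families of vectors indexed by points,
\begin{align}
\tilde\pi=\sum_{y\ne f^*(x)}\pi_x(y)\,\tilde\nu^{x,y}+\theta^x\,, \label{eq:split}
\end{align}
where $\theta^x_{x'}(y')=m[\one\{f(x)=f^*(x),f(x')=y'\}]$ for $y'\neq f^*(x')$. All entries are non-negative. By (A) and (B), the sum in
\eqref{eq:split} has squared norm at most $\frac67\|\tilde\pi_x\|_2^2+\eta p_*^2$. For the last term, $\theta^x_{x'}(y')\le p_*$, and (A) gives
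\[
\E_x\theta^x_{x'}(y')=\pi_{x'}(y')\,\<\nu^{x',y'},\nu^*\>\le\eta\,\pi_{x'}(y')\,.
\]
Hence $\E_x\|\theta^x\|^2\le\eta p_*^2$. Taking norms in \eqref{eq:split} and averaging over $x$ gives
$\|\tilde\pi\|\le\sqrt{6/7}\,\|\tilde\pi\|+2\sqrt\eta\,p_*$, so $\|\tilde\pi\|\le27\sqrt\eta\,p_*$. With $s=1-p_*$, we obtain
\begin{align}
\|\pi-s\nu^*\|^2=\E_x(p_*-p(x))^2+\|\tilde\pi\|^2\le730\,\eta p_*^2\,.
\end{align}
Let $\omega'$ be the law of the character $f\mapsto\chi(f(x))$, where $x$ and the additive character $\chi$ of $\FF$ are uniform. By Parseval's identity,
$\|m-sc\|_{\omega'}=\|\pi-s\nu^*\|$. Moreover, if $i\in\Lambda$ depends only on $(f(x),f|_\ell)$, then $|m_i-c_i|\le2(p(x)+p(\ell))$. So
$\|m-sc\|_\infty\le5p_*$. Taking $\omega_i=(1-\eta)\omega_i'+\eta/|\Lambda|$ gives $\|m-sc\|^2_\omega\le755\,\eta p_*^2=\tau^2(1-s)^2$.
\end{proof}

\subsubsection{Lemmas: a polytope around a hidden simplex}

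Let $\zeta=\beta\tau^2/4$. Choose a power of four $r$, of polynomial size and larger than a suitable constant, such that $r^{1/8}\ge1+1/\zeta$ and
$\sqrt r\,\min_i\omega_i\ge\zeta^{-2}$. Partition $[r-1]$ into \emph{blocks} $Y_i$, $i\in\Lambda$, with $\omega_ir/2\le|Y_i|\le2\omega_ir$.
Partition each block into \emph{cells} of size between $l$ and $2l$, where $l=\lceil32\tau^{-2}\ln r\rceil$.

Take the Sylvester--Hadamard matrix of order $r$, delete its all-ones column, and permute the other columns uniformly at random. The rows
$\varphi_1,\dots,\varphi_r\in\{\pm1\}^{r-1}$ sum to zero and have pairwise inner products $-1$. Write
$\<z,z'\>_Y=|Y|^{-1}\sum_{y\in Y}z(y)z'(y)$. By Hoeffding's inequality and a union bound, with probability $1-O(1/r)$ we have, for all $u\ne v$,
\begin{align}
|\<\varphi_u,\varphi_v\>_Y|\le\tau\ \mbox{ for every cell }Y\,,\qquad|\<\varphi_u,\varphi_v\>_{Y_i}|\le\zeta\ \mbox{ for every block }Y_i\,. \label{eq:incoh}
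\end{align}
We assume this from now on, and also that $\Phi$ has exactly one satisfying assignment.

On $\reals^{r-1}$ we use the inner product $(z,z')=\<z,z'\>/r$ and its norm $|z|$. For $m\in\reals^\Lambda$, let $m\circ\varphi_u$ be the vector
that equals $m_i\varphi_u$ on the block $Y_i$. Note that $|m\circ\varphi_u|\le\sqrt2\|m\|_\omega$. The hidden simplex is
\begin{align}
S=\conv\{\psi_1,\dots,\psi_r\}\,,\qquad\psi_u=c\circ\varphi_u\,.
\end{align}
We have $\sum_u\psi_u=0$ and $(\psi_u,\psi_v)=\one\{u=v\}-1/r$. Hence $0\in S$, and $b\mapsto\sum_ub(u)\psi_u$ is an isometry from
the hyperplane $\<b,\one\>=1$ onto $(\reals^{r-1},|\cdot|)$ that maps $\Delta^r$ onto $S$.

Define linear maps $M_u:\reals^{r-1}\to\reals^\Lambda$ by $M_u(z)_i=\<z,\varphi_u\>_{Y_i}$, and let $t_u(z)=M_u(z)_0$. They do not depend on $c$, and they satisfy
\begin{align}
M_u(\psi_u)=c\,,\qquad\|M_u(\psi_v)\|_\infty\le\zeta\ \ (v\neq u)\,,\qquad\|M_u(z)\|_\infty\le\|z\|_\infty\,. \label{eq:M}
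\end{align}
Let $\cP_1$ be the set of $z\in\reals^{r-1}$ that satisfy the following constraints.
\begin{enumerate}[(P1)]
\item $\|z\|_\infty\le2$.
\item $M_u(z)+\tau^2e_0\in\cQ$, for all $u$.
\item $\sum_{u\in J}t_u(z)\le1+\tau$, for all $J\subseteq[r]$ with $|J|\le2/\tau$.
\item $|\<z,\varphi_u\>_Y-M_u(z)_i|\le2\tau$, for all $u$, $i$ and all cells $Y\subseteq Y_i$.
\item $\<g,z\>_Y\le\max_u|\<g,\varphi_u\>_Y|+\tau$, for all cells $Y$ and all $g\in(\tau\mathbb Z\cap[-4,4])^Y$.
\end{enumerate}
Since cells have logarithmic size, these are polynomially many linear inequalities. They can be listed without knowing $c$.

\begin{lemma}\label{lem:coarse}
The polytope $\cP_1$ contains $S+[-3\zeta,3\zeta]^{r-1}$, and each of its points is within $O(\sqrt\tau)$ of $S$ in the norm $|\cdot|$.
\end{lemma}

\begin{proof}
For the first claim it suffices to consider $z$ with $\|z-\psi_v\|_\infty\le3\zeta$. Then (P1) is clear. By \eqref{eq:M}, $M_u(z)$ is within $4\zeta=\beta\tau^2$ of $c\,\one\{u=v\}$ in
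every coordinate. This gives (P2) by \eqref{eq:Q1}, and (P3) since $8\zeta/\tau\le\tau$. By \eqref{eq:incoh}, the left side of (P4) is at most $\tau+7\zeta$.
Finally, (P5) holds because $\psi_v=\pm\varphi_v$ on each cell and $12\zeta\le\tau$.

Now let $z\in\cP_1$, and write $M_u,t_u$ for $M_u(z),t_u(z)$. Let $J=\{u:t_u>\tau\}$. By (P3), $|J|<2/\tau$, and then
$\sum_{u\in J}(t_u+\tau^2)\le1+3\tau$. By (P2) and \eqref{eq:Q1},
\[
\sum_{u\in J}\|M_u\|_\infty\le1+3\tau\le2\,,\qquad\|M_v\|_\infty\le2\tau\quad\mbox{for }v\notin J\,.
\]
Put $z'=\sum_{u\in J}M_u\circ\varphi_u$ and $w=z-z'$, so that $\|w\|_\infty\le4$. Fix a cell $Y\subseteq Y_i$. By \eqref{eq:incoh},
$\<z',\varphi_v\>_Y$ is within $2\tau$ of $(M_v)_i\one\{v\in J\}$. Together with (P4), this gives $|\<w,\varphi_v\>_Y|\le6\tau$ for every $v$.
In particular $|\<w,z'\>_Y|\le12\tau$.

Round $w|_Y$ to a vector $g$ as in (P5), changing each entry by at most $\tau$. Then
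$\<w,z\>_Y\le\<g,z\>_Y+2\tau\le(7\tau+\tau)+2\tau$. Thus $\<w,w\>_Y\le22\tau$ on every cell, and $|w|^2\le22\tau$.

Finally, for $u\in J$, Eq.~\eqref{eq:Q2} applied to $M_u+\tau^2e_0$ gives $s_u\in[0,t_u+\tau^2]$ with $\|M_u-s_uc\|_\omega\le\tau(t_u+\tau^2)+\tau^2$.
Summing, $|z'-\sum_{u\in J}s_u\psi_u|=O(\tau)$. Since $\sum_us_u\le1+3\tau$ and $0\in S$, the point $\sum_us_u\psi_u$ is within $3\tau$ of $S$.
\end{proof}

We now make the error vanish at the vertices. Put $\delta_u(z)=1-t_u(z)$ and $R_u(z)=z-M_u(z)\circ\varphi_u$. Let $\cP$ be the set of $z$ such that,
for every $u\le r$,
\begin{align}
M_u(z)+\tau\delta_u(z)\,e_0\in\cQ\,,\qquad R_u(z)\in\delta_u(z)\,\cP_1\,. \label{eq:defP}
\end{align}
The second condition means that $\<a,R_u(z)\>\le a_0\delta_u(z)$ for each inequality $\<a,\cdot\>\le a_0$ of $\cP_1$. By (P1) it implies $\delta_u(z)\ge0$,
and $R_u(z)=0$ if $\delta_u(z)=0$. Again, these are polynomially many linear inequalities that do not involve $c$.

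\begin{lemma}\label{lem:sharp}
The set $\cP$ contains $S$ and $[-\zeta,\zeta]^{r-1}$. If $z=\sum_vb(v)\psi_v\in\cP$ with $\<b,\one\>=1$, then
$\dist(b,\Delta^r)\le O(\sqrt\tau)\,(1-b(u))$ for every $u$.
\end{lemma}

\begin{proof}
Fix $u$. At $z=\psi_u$ we have $M_u=c$, $\delta_u=0$ and $R_u=0$, so \eqref{eq:defP} holds. If $z=\psi_v$ with $v\ne u$, or if $\|z\|_\infty\le\zeta$,
then $\|M_u\|_\infty\le\zeta$ and $|\delta_u-1|\le\zeta$. The first condition holds since $\zeta\le\beta\tau\delta_u$. The second holds by
Lemma~\ref{lem:coarse}, since $R_u/\delta_u$ is within $2\zeta/(1-\zeta)\le3\zeta$ of $\psi_v$ (respectively, of $0$) in every coordinate.

Let now $z\in\cP$ and $\delta=\delta_u(z)$. The vector $m=M_u(z)+\tau\delta e_0\in\cQ$ has $m_0=1-(1-\tau)\delta\le1$. Take $s$ from \eqref{eq:Q2}. Then
$(1-\tau)\delta\le1-s$, and therefore
\begin{align}
|M_u(z)\circ\varphi_u-s\psi_u|\le\sqrt2\,\big(\tau(1-s)+\tau\delta\big)=O(\tau)(1-s)\,. \label{eq:main}
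\end{align}
By Lemma~\ref{lem:coarse}, $|R_u(z)-\delta y|=O(\sqrt\tau)\delta$ for some $y\in S$. So $z$ is within $O(\sqrt\tau)(1-s)$ of the point
$s\psi_u+(1-\tau)\delta y$, which belongs to $S$ because $0\in S$.

It remains to compare $s$ with $b(u)$. The residual $R_u(z)$ is orthogonal to $\varphi_u$ on every block, hence to $\psi_u$. By \eqref{eq:main},
$b(u)=1/r+(z,\psi_u)\le1/r+s(1-1/r)+O(\tau)(1-s)$. Thus $1-b(u)\ge(1-s)/2$.
\end{proof}

\subsubsection{Lemmas: from the dual condition to uniqueness}

The sharp constant comes from the following inequality.

\begin{lemma}\label{lem:laplace}
Let $L\in\reals^{r\times r}$ have zero row sums, non-positive off-diagonal entries, and $T\equiv\tr L\le1/2$. Then $E=(I-L)^{-1}-I$ is well defined,
$\|E\|_F\le\sqrt2$, and
\begin{align}
\|E\|_F^2+2\tr E\ge\sqrt2\,\|E\|_F\,.
\end{align}
\end{lemma}

\begin{proof}
Write $L=\sum_iL_{ii}e_iv_i^\sT$, with $L_{ii}\ge0$, $\|v_i\|_\infty\le1$ and $\|v_i\|_2\le\sqrt2$. Expanding the product gives $\|L^k\|_F\le\sqrt2\,T^k$ and
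$|\tr L^k|\le T^k$. Also $\tr L^2=\sum_{i,j}L_{ij}L_{ji}\ge0$. Hence $E=\sum_{k\ge1}L^k$ satisfies
\[
s\equiv\frac{\|E\|_F}{\sqrt2}\le\frac T{1-T}\le1\,,\qquad\tr E\ge T-\frac{T^3}{1-T}\,.
\]
The claim is that $\tr E\ge s-s^2$. If $T\le1/3$, then $T/(1-T)\le1/2$, and by monotonicity $s-s^2\le T-T^3/(1-T)^2\le\tr E$. On $[1/3,1/2]$
the function $T-T^3/(1-T)$ is concave, with endpoint values $5/18$ and $1/4$. So there $\tr E\ge1/4\ge s-s^2$.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $\gamma>0$ be below a small absolute constant, and let $r$ be large enough in terms of $\gamma$. Let $W_0\in\reals^{n\times r}$ be row-stochastic, with entries at most $r^{-7/8}$,
and assume Eq.~\eqref{eq:dual}. Then, for $H_0=I$, the factorization is $(1-O(\gamma))\alpha_r$-unique, and $K=\conv(W_0)$
contains the inscribed ball of $\Delta^r$.
\end{lemma}

\begin{proof}
Let $b\in\cB(W_0)$, let $p$ be its projection onto $\Delta^r$, and let $p(u)=1-\delta$ be the largest entry of $p$. Eq.~\eqref{eq:dual} gives
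$\|b-p\|_2\le\gamma(\delta+\|b-p\|_2)$. Since $\|p\|_2^2\le1-\delta$, we get
\begin{align}
\|b-p\|_2\le2\gamma\delta\,,\qquad\|b-e_u\|_2\le2\delta\,,\qquad1-\|b\|_2^2\ge(1-5\gamma)(1-\|p\|_2^2)\ge0\,. \label{eq:bp}
\end{align}
Suppose $v\perp\one$ is a unit vector and $\<v,x\>\le s$ on $K$, with $s>0$. Then $b=\one/r-v/(rs)\in\cB(W_0)$, and $\|b\|_2\le1$ gives $s\ge1/\sqrt{r(r-1)}$.
So $K$ contains the inscribed ball.

\vspace{0.1cm}
\noindent\emph{Step 1: an identity.} Let $H$, with rows $h_j$, enclose the data. Its rows are affinely independent and lie in the hyperplane $\<x,\one\>=1$. So
$A=H^{-1}$ exists and $A\one=\one$. The barycentric coordinates $A^\sT x$ are non-negative on $K$ and positive at $\one/r$. Hence the
$j$-th column of $A$ is $t_jb_j$, with $b_j\in\cB(W_0)$, $t_j>0$ and $\sum_jt_j=r$. Define $p_j,u_j,\delta_j$ from $b_j$ as above, and let $B$ have rows $b_j$. Put
\[
G=\|H\|_F^2-r\,,\qquad D=\sum_j\delta_j\,,\qquad\Gamma=2\sum_j\frac{(t_j-1)^2}{t_j}+\sum_j(1-\|p_j\|_2^2)\ge D\,.
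\]
We have $Hb_j=e_j/t_j$ and $\sum_j(1/t_j-1)=\sum_j(t_j-1)^2/t_j$. Expanding $\|H-B\|_F^2$, we obtain
\begin{align}
G=\|H-B\|_F^2+2\sum_j\frac{(t_j-1)^2}{t_j}+\sum_j(1-\|b_j\|_2^2)\ge\|H-B\|_F^2+(1-5\gamma)\Gamma\,. \label{eq:G}
\end{align}
In particular $0\le D\le\Gamma\le2G$. We will compare both $\rho(H)$ and $F(H)^2-F(I)^2$ with $G$.

\vspace{0.1cm}
\noindent\emph{Step 2: matching the vertices.} Call $j$ good if $\delta_j\le1/10$ and $\|h_j-b_j\|_2\le1/2$. At most $10D+4G=O(G)$ indices are not good.
If $j\ne j'$ were good with $u_j=u_{j'}=u$, we would have
\[
0=\<h_j,b_{j'}\>\ge1-\|b_{j'}-e_u\|_2-\|h_j-e_u\|_2\ge1-0.2-0.7>0\,.
\]
So we can order the rows of $H$ in such a way that $u_j=j$ for all good $j$, and for all $j$ if $j\mapsto u_j$ is a permutation. With $E=H-I$, Eqs.~\eqref{eq:bp} and \eqref{eq:G} give
\begin{align}
\sum_j\|b_j-e_j\|_2=O(G)\,,\qquad\|E\|_F=O(\sqrt G)\,,\qquad\rho(H)\le2\|E\|_F=O(\sqrt G)\,. \label{eq:match}
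\end{align}

\vspace{0.1cm}
\noindent\emph{Step 3: we show that $\cuD(H;I)^{1/2}\le(1+O(\gamma))\,G/\sqrt2$.} If $\Gamma\ge1/2$, then \eqref{eq:G} gives
$G\ge(1-5\gamma)\sqrt2\,\|H-B\|_F$. This suffices, because $\cuD(H;I)^{1/2}\le\|H-B\|_F+2\gamma D$.

Assume now $\Gamma<1/2$, so that $D<1/2$, and let $t=\max_jt_j\ge1$. Since $1-\|p_j\|_2^2\ge2\delta_j(1-\delta_j)\ge2\delta_j(1-D)$, we have
$(t-1)^2/t\le(1/2-D)^2$. Hence $t-1\le t(1/2-D)$, that is, $tD\le1-t/2$. It follows that $t\le2$ and
\[
T\equiv\sum_jt_j\delta_j\le\min(1/2,\,4G)\,.
\]
If some $u$ differed from all the $u_j$, then $1=\sum_jt_jb_j(u)\le(1+2\gamma)T<1$. So $u_j=j$ for all $j$.

Let $Z$ have columns $t_j(p_j-b_j)$, and put $N=Z-\diag(Z\one)$ and $L=I-A-N$. The columns of $Z$ are orthogonal to $\one$, and their norms sum to at most $2\gamma T$.
Hence $\|N\|_F+|\tr N|=O(\gamma T)$. The matrix $L$ has zero row sums and off-diagonal entries $L_{ij}=-t_jp_j(i)\le0$, so $\tr L=T$.
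Lemma~\ref{lem:laplace} therefore applies to $H'=(I-L)^{-1}=I+E'$. From $H-H'=H'NH$ and $\|E'\|_F\le\sqrt2$, we get
\[
\|E-E'\|_F=O(\gamma T)\,,\qquad\tr(E-E')=\tr N+\tr\big(N(HH'-I)\big)=O(\gamma T)\,.
\]
Consequently $G=\|E\|_F^2+2\tr E\ge\sqrt2\,\|E\|_F-O(\gamma G)$. As $\cuD(H;I)^{1/2}\le\|E\|_F$, the claim follows.

\vspace{0.1cm}
\noindent\emph{Step 4: we show that $\rho(H)\le(1+O(\gamma))\,G/\sqrt2$.} If $G$ exceeds a large absolute constant, this follows from \eqref{eq:match}.
Otherwise $\|H\|_{\rm op}=O(1)$ and $\max_jt_j=O(1)$. We have $e_i=\sum_jA_{ij}h_j$, and the $i$-th row of $A$ is at $\ell_1$ distance
$2\sum_j(A_{ij})_-$ from $\Delta^r$, where $(\cdot)_-$ denotes the negative part. Therefore
\[
\cuD(I;H)^{1/2}\le2\|H\|_{\rm op}\sum_jt_j\|(b_j)_-\|_2\le2\|H\|_{\rm op}\sum_jt_j\|b_j-p_j\|_2=O(\gamma G)\,,
\]
and we add the bound of Step 3.

\vspace{0.1cm}
\noindent\emph{Step 5: we show that $F(H)^2-F(I)^2\ge(1-\gamma)G$.} Since $\dist(h,K)^2=\|h\|_2^2+\min_{x\in K}(\|x\|_2^2-2\<h,x\>)$,
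\[
F(H)^2-F(I)^2\ge G-2\,\Xi\,,\qquad\Xi\equiv\sum_j\max_{x\in K}|\<h_j-e_j,x\>|\,.
\]
On $K$ we have $\|x\|_2^2\le\|x\|_\infty\le r^{-7/8}$. If $G\ge r^{1/4}$, then $\Xi\le r^{-7/16}\sqrt r\,\|E\|_F=O(r^{-1/16}G)$.
If $G<r^{1/4}$, then $\|H\|_{\rm op}=O(r^{1/8})$. The identity $He_i=e_i/t_i+H(e_i-b_i)$ shows that the off-diagonal part of the $i$-th column of $E$
has norm at most $\|H\|_{\rm op}\|e_i-b_i\|_2$. As $E$ has zero row sums, \eqref{eq:match} gives
\[
\Xi\le r^{-7/8}\sum_{i,j}|E_{ji}|\le2r^{-7/8}\sum_{i\neq j}|E_{ji}|\le2r^{-3/8}\|H\|_{\rm op}\sum_i\|e_i-b_i\|_2=O(r^{-1/4}G)\,.
\]
In both cases $2\,\Xi\le\gamma G$ for large $r$.

\vspace{0.1cm}
\noindent\emph{Conclusion.} Since $\one/r\in K$, we have $F(I)^2\le r-1$. By Step 5,
\[
F(H)-F(I)\ge\frac{(1-\gamma)\,G}{2\sqrt{r-1+G}}\,.
\]
If $G\le\gamma(r-1)$, the right-hand side is at least $(1-O(\gamma))\,\alpha_rG/\sqrt2$, and Step 4 completes the proof. Otherwise it is at least
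$\sqrt{\gamma G}/4$. By \eqref{eq:match}, this exceeds $\alpha_r\rho(H)$ for large $r$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:reduction}}

Discard the inequalities of $\cP$ whose linear part is zero. Since $[-\zeta,\zeta]^{r-1}\subseteq\cP$, the others can be normalized to
$1+\<\xi_i,z\>\ge0$, $i\le n$, with $\|\xi_i\|_1\le1/\zeta$. The data points and the archetypes are
\begin{align}
x_i=\frac1{\sqrt r}\,(1,\xi_i)\,,\qquad h_{0,u}=\frac1{\sqrt r}\,(1,\psi_u)\,.
\end{align}
The data are rational and are computed in polynomial time. The archetypes are orthonormal, so $X_0=W_0H_0$ with
$w_{iu}=(1+\<\xi_i,\psi_u\>)/r$. These weights are non-negative because $\psi_u\in\cP$. They sum to one because $\sum_u\psi_u=0$, and they are at most
$(1+1/\zeta)/r\le r^{-7/8}$. If $\<b,\one\>=1$ and $z=\sum_ub(u)\psi_u$, then $(W_0b)_i=(1+\<\xi_i,z\>)/r$. So $b\in\cB(W_0)$ exactly when $z\in\cP$,
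and Lemma~\ref{lem:sharp} gives $(i)$. Part $(ii)$ follows from Lemma~\ref{lem:unique}, since its assertions are invariant under orthogonal maps.

For $(iii)$, write $v=(v_0,g)/\sqrt r$ and suppose $\<v,h_{0,u}\>\ge3\tau\|v\|_2$. Then $|g|\le\|v\|_2$ and $|v_0|/r\le\|v\|_2/\sqrt r\le\tau\|v\|_2$. Hence
$(g,\psi_u)\ge2\tau\|v\|_2>\sqrt2\,\tau|g|$. Consider the linear program
\[
\mbox{maximize }\ (g,m\circ\varphi_u)\,,\qquad\mbox{subject to }\ m\in\cQ,\ m_0=1\,.
\]
By \eqref{eq:Q2}, a feasible $m$ has value at most $s\,(g,\psi_u)+(1-s)\sqrt2\,\tau|g|$. This is strictly less than the value $(g,\psi_u)$ of $c$ unless $s=1$, in
which case $m=c$. So $c$ is the unique optimum. We solve the program for every $u\le r$ and test the resulting assignments. \qed

\subsubsection{Proof of Theorem \ref{thm:hard}}

Apply Theorem~\ref{thm:reduction} with $\tau$ small and $r_0$ large in terms of $\eps$, so that $X_0\in\cI_\eps$ and $3\tau\le\eps/20$. By part $(iii)$ and \cite{VV86},
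it suffices to turn a solution of each task into a list of at most $r$ non-zero vectors, one of which satisfies $\max_u\<v,h_{0,u}\>\ge(\eps/20)\|v\|_2$.
For task $(a)$ there is nothing to do.

For task $(b)$, some row $v$ of $\widehat H$ and some $u$ satisfy $\|v-h_{0,u}\|_2^2\le1-\eps$. Then $v\neq0$ and
$\<v,h_{0,u}\>\ge(\|v\|_2^2+\eps)/2\ge\sqrt\eps\,\|v\|_2$.

For task $(c)$, we have $\cuR_\lambda(\widehat H)\le\cuR_\lambda(H_0)/\eps\le\lambda r/\eps$. The affine hull of the archetypes and their center $o=(1,0,\dots,0)/\sqrt r$ are known.
Project the rows of $\widehat H$ onto this hull, which increases neither term of $\cuR_\lambda$. The second term gives $\|\widehat H\|_F\le\sqrt{r/\eps}+\sqrt r$.
The first shows that every data point is within $(\eps r^3)^{-1/2}\le\mu/2$ of $\conv(\widehat H)$. In unit directions of the hull, the support function of $\conv(X_0)-o$ is at least $\mu$. So
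the support function of $\conv(\widehat H)-o$ is at least half of that of $\conv(X_0)-o$. Dilating $\widehat H$ by a factor two about $o$ thus gives an enclosing matrix $H$ with $\|H\|_F\le4\sqrt{r/\eps}$.

Express $H$ in the basis of the archetypes and use the notation of Step 1 in Lemma~\ref{lem:unique}. Since $\sum_jt_j=r$,
\[
r\le\sum_j\frac1{t_j}=\sum_j\<h_j,b_j\>\le\sqrt r\,\|H\|_F\max_j\|b_j\|_2\,.
\]
So $\sqrt\eps/4\le\|b_j\|_2\le1$ for some $j$. By \eqref{eq:bp}, $\max_ub_j(u)\ge\|p_j\|_2^2-2\gamma\ge\eps/16-O(\gamma)\ge\eps/20$.
In the original coordinates, $b_j$ is a positive multiple of the $j$-th column of $H^{-1}$. The columns of $H^{-1}$ therefore form the required list. \qed

\end{document}
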